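# Exact Partial AUC Optimization with Two Thresholds: Algorithms and Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial AUC (PAUC), in its one-way (OPAUC) and two-way (TPAUC) forms, evaluates a classifier on the part of the ROC curve where it will be used. Shao et al. (2022) gave an instance-wise formulation for the squared loss with an $O(\epsilon^{-3})$ convergence rate. That rate concerns a smoothed and penalized objective, and the penalty leaves a bias. For the exact TPAUC objective with a general convex loss, existing methods need $O(n_+\epsilon^{-6})$ steps, where $n_+$ is the number of positives. We show that, for every convex nonincreasing loss, the PAUC risk is exactly the minimum of an ordinary expectation over two scalar thresholds. For smooth losses, this keeps the $O(\epsilon^{-3})$ rate under smoothing and removes the penalty. It also gives an $\epsilon$-stationary point of the exact risk in $O(\epsilon^{-4})$ stochastic gradient steps, independently of the sample size. Finally, we prove a matching lower bound for all randomized first-order methods. With $n\gtrsim\log(1/\epsilon)$ negatives and at most $n$ positives, the oracle complexity is $\Theta(\min\{n,\epsilon^{-2}\}\,\epsilon^{-2})$.

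## 1 Introduction

AUC is the probability that a positive instance is scored above a negative one. In tasks such as screening and fraud detection, only part of the ROC curve matters. OPAUC therefore keeps the highest-scored $\beta$-fraction of the negatives. TPAUC also restricts the positives to their lowest-scored $\alpha$-fraction. Both selections depend on the model, which makes stochastic optimization difficult.

One approach treats the selection exactly, using one auxiliary variable per positive instance. For nonconvex models it gives $O(\epsilon^{-4})$ for OPAUC [3] and $O(n_+\epsilon^{-6})$ for TPAUC [3, 4, 5]. A general compositional method reaches $\tilde O(n_+\epsilon^{-5})$ for a smoothed version of the latter objective [6].

Shao et al. [1] take another approach, for the squared loss. They smooth the selection with a parameter $\kappa$, subtract a penalty $\omega\gamma^2$ to obtain strong concavity, and solve a minimax problem in $O(\epsilon^{-3})$ iterations. Their $O(1/\kappa)$ bias bound assumes $\omega=0$, while their rate assumes $\kappa\le2+2\omega$. The two guarantees thus cannot be combined once $\kappa>2$. The penalty matters: the risk contains the term $\Delta^2=\max_\gamma(2\gamma\Delta-\gamma^2)$, where $\Delta$ is the gap between the mean selected scores, and the penalty turns this into $\Delta^2/(1+\omega)$.

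The journal version [2] adds an unbiased formulation with one weight per instance, and again reports $O(\epsilon^{-3})$ iterations. That objective is linear in the weights, so it is not strongly concave in them. This leaves the following question.

> ***How many model evaluations are necessary and sufficient to reach a stationary point of the PAUC risk itself?***

We answer it up to constant factors. Table 1 gives a comparison.

**Table 1.** TPAUC optimization with nonconvex models and fixed $\alpha,\beta$.

| Method | Loss | Objective | Complexity | Extra variables |
|---|---|---|---|---|
| [3, 4, 5] | convex | exact, lifted | $O(n_+\epsilon^{-6})$ | $\Theta(n_+)$ |
| [6] | convex | smoothed, lifted | $\tilde O(n_+\epsilon^{-5})$ | $\Theta(n_+)$ |
| [1] | squared | smoothed and penalized | $O(\epsilon^{-3})$ for fixed $\kappa,\omega$ | $O(1)$ |
| [2] | squared | weighted minimax | $O(\epsilon^{-3})$ reported; see Remark 1 | $\Theta(n_++n_-)$ |
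| Thm. 3 | smooth convex | smoothed, bias $O(1/\kappa)$ | $O(\sqrt\kappa\,\epsilon^{-3})$ for $\kappa\le\epsilon^{-2}$ | 2 |
| Thms. 4(a), 5 | smooth convex | **the risk itself** | $\Theta(\epsilon^{-4})$ | 2 |

Our contributions are as follows.

- We give an exact formulation with two scalar thresholds. For the squared loss it has an instance-wise minimax form that is strongly concave without smoothing, penalty or coupled constraints.
- We obtain the two guarantees of [1], bias $O(1/\kappa)$ and rate $O(\epsilon^{-3})$, for the same objective. For the exact risk we obtain $O(\epsilon^{-4})$, with no assumption on the score distributions.
- We prove a matching lower bound. It allows arbitrary reuse of instances, so it covers variance-reduced methods.

## 2 Preliminaries

**Notations.** Let $x\sim\mathcal D_{\mathcal P}$ and $x'\sim\mathcal D_{\mathcal N}$ be independent positive and negative instances. The distributions are arbitrary, so population and empirical versions are treated together. The scoring function is $f_\theta:\mathcal X\to[0,1]$, where $\theta$ lies in a closed convex set $\Theta\subseteq\mathbb R^D$. For a surrogate loss $\ell$, put
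$$A=1-f_\theta(x),\qquad B=f_\theta(x'),\qquad \varphi(u)=\ell(1-u).$$
Then $\ell(f_\theta(x)-f_\theta(x'))=\varphi(A+B)$.

**OPAUC and TPAUC.** Fix $\alpha,\beta\in(0,1]$. Weights $w=(w_+(x),w_-(x'))$ with values in $[0,1]$ are *admissible* if $\mathbb Ew_+=\alpha$ and $\mathbb Ew_-=\beta$. Define
$$L(\theta;w)=\frac{\mathbb E[w_+w_-\varphi(A+B)]}{\alpha\beta},\qquad \mathcal R(\theta)=\max_{w\text{ admissible}}L(\theta;w).$$
The proof of Theorem 1 shows that the maximum selects the lowest-scored positives and highest-scored negatives, with ties split fractionally. Hence $\mathcal R$ is the empirical TPAUC risk of [1] when $\alpha n_+$ and $\beta n_-$ are integers. For atomless scores it is their population risk divided by $\alpha\beta$. OPAUC is the case $\alpha=1$.

Except in Theorem 1, we assume the following.

**Assumption 1.** For every $x$, the map $\theta\mapsto\nabla_\theta f_\theta(x)$ has norm at most $1$ and is $1$-Lipschitz on $\Theta$. Other constants reduce to this case by rescaling $\theta$.

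**Assumption 2.** On $[-1,1]$, the loss $\ell$ is convex and nonincreasing and has a Lipschitz derivative.

Examples are the squared, squared hinge, logistic and exponential losses. We extend $\varphi$ from $[0,2]$ to a convex function on $\mathbb R$ such that $0\le\varphi'\le\Lambda$ and $\varphi'$ is $\Lambda$-Lipschitz, for some $\Lambda>0$. For the squared loss we keep $\varphi(u)=u^2$ on $[0,4]$. **Constants $c,C$, and those in $O(\cdot)$, depend only on $\alpha,\beta,\varphi$.**

**Stationarity.** Let $\rho=2\Lambda$. The assumptions give, for admissible $w$,
$$L(\theta';w)\ge L(\theta;w)+\langle\nabla L(\theta;w),\theta'-\theta\rangle-\tfrac\rho2\|\theta'-\theta\|^2.\tag{1}$$
Thus $\mathcal R$ is $\rho$-weakly convex. We use the standard measure [9], the gradient norm of the Moreau envelope:
$$\mathcal M(\theta)=2\rho\|\theta-\operatorname{prox}(\theta)\|,\qquad \operatorname{prox}(\theta)=\arg\min_{\theta'\in\Theta}\{\mathcal R(\theta')+\rho\|\theta'-\theta\|^2\}.$$
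By strong convexity, $\operatorname{prox}$ is $2$-Lipschitz, so $\mathcal M$ is $C$-Lipschitz. An *oracle call* returns $f_\theta(x)$ and $\nabla_\theta f_\theta(x)$ for one instance and one $\theta\in\Theta$.

## 3 Problem Formulation

Proofs for this section are in Appendix B.

**Step 1: Two-threshold Reformulation.** Let $h_\infty(u)=[u]_+$. For $1\le\kappa<\infty$, let $h_\kappa$ be its Huber-type smoothing,
$$h_\kappa(u)=\int_{-\infty}^u\min\{1,[1+\kappa v]_+\}\,dv,\qquad 0\le h_\kappa-h_\infty\le\frac1{2\kappa}.$$
For $\tau=(\theta,s,t)\in\Omega:=\Theta\times[0,2]^2$, set $\bar A=s+h_\kappa(A-s)$ and $\bar B=t+h_\kappa(B-t)$. Both lie in $[0,2]$. For $\kappa=\infty$ they equal $\max\{A,s\}$ and $\max\{B,t\}$. Define
$$G_\kappa(\tau;x,x')=\frac{\varphi(\bar A+\bar B)-(1-\beta)\varphi(\bar A+t)-(1-\alpha)\varphi(s+\bar B)+(1-\alpha)(1-\beta)\varphi(s+t)}{\alpha\beta}$$
and $\Phi_\kappa(\tau)=\mathbb E\,G_\kappa(\tau;x,x')$.

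**Theorem 1.** *For every convex nondecreasing $\varphi:\mathbb R\to\mathbb R$ and every $\theta$,*
$$\mathcal R(\theta)=\min_{(s,t)\in[0,2]^2}\Phi_\infty(\theta,s,t).$$

Matching $m$ positives with $m$ negatives gives an unbiased estimate of $\Phi_\kappa$. The cost of a mini-batch is therefore linear in its size, for every loss.

**Step 2: Instance-wise Form.** For the squared loss, the device of Ying et al. [8] removes the pairs. Let $y\in\{0,1\}$ be the label and $p=\Pr[y=1]$.

**Corollary 1.** *Let $\ell(u)=(1-u)^2$ and $g_a(u)=(u-a)^2+2\gamma u$. For every $\kappa\in[1,\infty]$,*
$$\Phi_\kappa(\tau)=\min_{a,b\in\mathbb R}\max_{\gamma\in\mathbb R}\mathbb E\left[\frac yp\Big(g_a(s)+\frac{g_a(\bar A)-g_a(s)}\alpha\Big)+\frac{1-y}{1-p}\Big(g_b(t)+\frac{g_b(\bar B)-g_b(t)}\beta\Big)-\gamma^2\right].$$

For $\kappa=\infty$, this replaces the min–max–min problem in Theorem 2 of [1] by an exact min–max problem that is $2$-strongly concave in $\gamma$. Our thresholds act on scores rather than losses, so $\gamma$ never enters a hinge.

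**Step 3: Smoothing without a Penalty.** The curvature introduced by smoothing is almost entirely positive, in the following sense.

**Lemma 1.** *There is a constant $C_0\ge1$ such that, for all finite $\kappa\ge1$ and all $(x,x')$, the bounds $|G_\kappa|\le C_0$, $\|\nabla G_\kappa\|\le C_0$ and $0\le G_\kappa-G_\infty\le C_0/\kappa$ hold on $\Omega$. Moreover, $\Delta=\nabla G_\kappa(\tau')-\nabla G_\kappa(\tau)$ satisfies*
$$\|\Delta\|^2\le C_0\kappa\big(\langle\Delta,\tau'-\tau\rangle+C_0\|\tau'-\tau\|^2\big).\tag{2}$$
*In particular, $\Phi_\kappa$ is $C_0$-weakly convex and $2C_0\kappa$-smooth.*

**Step 4: Returning to the Risk.** Let $r(\tau)=\operatorname{dist}(0,\nabla\Phi_\kappa(\tau)+N_\Omega(\tau))$, where $N_\Omega$ is the normal cone. We measure the quality of the thresholds by the smoothed Rockafellar–Uryasev functions [7]:
$$U(\theta,s)=s+\alpha^{-1}\mathbb Eh_\kappa(A-s),\qquad V(\theta,t)=t+\beta^{-1}\mathbb Eh_\kappa(B-t),$$
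$$\Gamma(\tau)=U(\theta,s)-\min_{[0,2]}U(\theta,\cdot)+V(\theta,t)-\min_{[0,2]}V(\theta,\cdot).$$

**Theorem 2.** *For all finite $\kappa\ge1$ and all $\tau=(\theta,s,t)\in\Omega$:*

*(a) $0\le\min_{[0,2]^2}\Phi_\kappa(\theta,\cdot,\cdot)-\mathcal R(\theta)\le C_0/\kappa$.*

*(b) $\mathcal M(\theta)\le C\big(r(\tau)+\Gamma(\tau)+\kappa^{-1/2}\big)$.*

The term $\Gamma$ appears because $\Phi_\kappa$ can be flat in a misplaced threshold when $\varphi'$ vanishes.

## 4 Training Algorithm

Let $\epsilon\in(0,1]$. Both algorithms start at any $\tau_0\in\Omega$. Proofs are in Appendix C.

### 4.1 The Smoothed Objective

We use the momentum estimator of [10], which also underlies the solver in [1]. No ascent step is needed. Below, $\nabla G_\kappa(\tau;\mathcal B_k)$ is the average over a fresh batch $\mathcal B_k$ of $m$ independent pairs.

> **Algorithm 1.** Set $\eta=1/(4C_0\kappa)$, $m=16+\lceil1/(\epsilon\sqrt\kappa)\rceil$, $\mu=8/(m\kappa)$, $N=\lceil\kappa\epsilon^{-2}\rceil$ and $v_0=\nabla G_\kappa(\tau_0;\mathcal B_0)$. For $k=0,\dots,N-1$:
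>
> 1. $\tau_{k+1}=\Pi_\Omega(\tau_k-\eta v_k)$.
> 2. $v_{k+1}=\nabla G_\kappa(\tau_{k+1};\mathcal B_{k+1})+(1-\mu)\big(v_k-\nabla G_\kappa(\tau_k;\mathcal B_{k+1})\big)$.
>
> Return a uniformly random element of $\tau_1,\dots,\tau_N$.

**Theorem 3.** *For every finite $\kappa\ge1$, Algorithm 1 makes $O(\sqrt\kappa\,\epsilon^{-3}+\kappa\epsilon^{-2})$ oracle calls and returns $\tau$ with $\mathbb E\,r(\tau)^2\le C\epsilon^2$.*

### 4.2 The Exact Risk

We add a threshold correction to the proximally guided method of [12]. The correction controls $\Gamma$ and barely increases $\Phi_\kappa$. Subproblems are solved with the following result.

**Fact 1** ([13]). *Let $J$ be $\lambda$-strongly convex on a closed convex set. Run $N$ steps of projected SGD with step sizes $2/(\lambda(j+1))$, $j=1,\dots,N$. Suppose the stochastic gradients at the iterates $u_j$ are unbiased with second moment at most $M^2$. Then $\bar u=\frac2{N(N+1)}\sum_{j=1}^Nju_j$ satisfies $\mathbb EJ(\bar u)-\min J\le2M^2/(\lambda(N+1))$.*

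> **Algorithm 2.** Set $N=\kappa=\lceil\epsilon^{-2}\rceil$. Each "$\approx$" means $N$ single-sample SGD steps as in Fact 1, started at the center of the quadratic term. For $k=0,\dots,N-1$:
>
> 1. With $\lambda=1$, compute
> $$\tilde s_k\approx\arg\min_{s\in[0,2]}\{U(\theta_k,s)+\tfrac12(s-s_k)^2\},\qquad\tilde t_k\approx\arg\min_{t\in[0,2]}\{V(\theta_k,t)+\tfrac12(t-t_k)^2\}.$$
> 2. With $\tilde\tau_k=(\theta_k,\tilde s_k,\tilde t_k)$ and $\lambda=C_0$, compute
> $$\tau_{k+1}\approx\arg\min_{\tau\in\Omega}\{\Phi_\kappa(\tau)+C_0\|\tau-\tilde\tau_k\|^2\}.$$
>
> Return a uniformly random element of $\theta_0,\dots,\theta_{N-1}$.

**Theorem 4.** *(a) Algorithm 2 uses $O(\epsilon^{-4})$ SGD steps and oracle calls, and returns $\theta$ with $\mathbb E\mathcal M(\theta)\le C\epsilon$.*

*(b) On a finite dataset, $O((n_++n_-)\epsilon^{-2})$ oracle calls also suffice.*

Part (b) applies the known prox-linear method [14] and counts only oracle calls. We include it because the next section matches both bounds.

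## 5 Lower Bound Analysis

An algorithm may be adaptive and randomized. It knows $\Theta$ and the dataset, and it accesses $f$ only through oracle calls.

**Theorem 5.** *Let $\alpha\in(0,1]$, $\beta\in(0,1)$ and $\ell'(0)<0$. There are $c,C>0$ with the following property. Let $\epsilon\le c$, $n_-\ge C\log(1/\epsilon)$ and $n_+\ge1$. For every algorithm making at most*
$$c\,\min\{n_-,\epsilon^{-2}\}\,\epsilon^{-2}$$
*oracle calls, there are a box $\Theta$, a dataset of these sizes, and a scoring function satisfying Assumption 1, on which its output obeys $\Pr[\mathcal M(\theta)>\epsilon]\ge1/2$.*

The proof is in Appendix D. When $n_+\le n_-$, Theorems 4 and 5 agree up to constants. Since the population may be uniform on a finite set, the population complexity is $\Theta(\epsilon^{-4})$.

**Remark 1.** No reformulation can guarantee $\mathbb E\mathcal M\le\epsilon$ in $O(\epsilon^{-3})$ oracle calls with a constant independent of sample size and dimension. In particular, the rates in [1, 2] cannot be read in that sense.

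**Remark 2.** For the squared loss and $\beta<1$, the factor $\sqrt\kappa$ in Theorem 3 cannot be replaced by a smaller power throughout the range $\kappa\le\epsilon^{-2}$. Indeed, the hard instances have scores in $[1/4,3/4]$. Inequality (6) below and convexity of $U,V$ then give $\Gamma\le C(r+1/\kappa)$. At $\kappa=\epsilon^{-2}$, a smaller power would contradict Theorems 2(b) and 5.

## 6 Conclusion

Two score thresholds turn the PAUC risk into an ordinary expectation. This removes the penalty bias of [1] and gives an $O(\epsilon^{-4})$ method for the exact two-way risk, which is optimal. Our rates require a loss with a Lipschitz derivative, and we have not optimized their dependence on $\alpha$ and $\beta$. We do not address generalization bounds or empirical performance.

## Appendix A: Related Work

**PAUC Optimization.** Threshold representations of tail averages go back to [7]. The TPAUC formulation of [3, 4, 5] nests two such representations, which places an expectation inside a hinge. The works [1, 2] are closest to ours. They first decouple the squared loss as in [8] and then threshold the instance losses. We threshold the scores and use convexity of the loss to make both selections at once.

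**Variance Reduction.** Using cocoercivity to control a recursive gradient estimator is an idea from the convex analysis of SARAH [11]. Theorem 3 adapts it to inequality (2). Square-root dependence on the smoothness constant is known for weakly convex finite sums [20]. See also [21] for variance reduction with weakly convex losses.

**Lower Bounds.** Our proof follows the method of hidden chains and truncated oracles [15, 16, 17]. Li and Pan [18] prove an $\Omega(\epsilon^{-4})$ bound for general weakly convex functions. Song and Xu [19] treat variance reduction in general nonconvex–concave problems. These results do not imply Theorem 5, because our oracle exposes the smooth scores inside a known nonsmooth function. Theorem 4(b) shows that this extra information can help.

## Appendix B: Proofs for Section 3

For fixed $\tau$, define the linear functionals
$$\mathsf Pg=g(s)+\alpha^{-1}\mathbb E[g(\bar A)-g(s)],\qquad\mathsf Ng=g(t)+\beta^{-1}\mathbb E[g(\bar B)-g(t)].$$
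Then $U=\mathsf P\,\mathrm{id}$, $V=\mathsf N\,\mathrm{id}$ and $\Phi_\kappa=\mathsf P\psi$, where
$$\psi(a)=\mathsf N[\varphi(a+\cdot)]=\varphi(a+t)+\beta^{-1}\mathbb E[\varphi(a+\bar B)-\varphi(a+t)].$$
Every statement about $(A,s,\alpha,U)$ below has a symmetric version for $(B,t,\beta,V)$.

### B.1 Proof of Theorem 1

Let $\kappa=\infty$. For nondecreasing $g$ and admissible $w_+$,
$$\alpha^{-1}\mathbb E[w_+g(A)]=g(s)+\alpha^{-1}\mathbb E[w_+(g(A)-g(s))]\le\mathsf Pg,\tag{3}$$
because $[g(A)-g(s)]_+=g(\bar A)-g(s)$. Equality holds if $w_+=1$ on $\{A>s\}$ and $w_+=0$ on $\{A<s\}$.

Since $\varphi$ is convex and $\bar B\ge t$, the increment $\varphi(a+\bar B)-\varphi(a+t)$ is nondecreasing in $a$. Hence $\psi$ is nondecreasing. Applying (3) first to the negatives and then to the positives gives
$$L(\theta;w)\le\alpha^{-1}\mathbb E[w_+\psi(A)]\le\mathsf P\psi=\Phi_\infty(\theta,s,t)$$
for all admissible $w$ and all $s,t$.

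Now choose $s\in[0,1]$ with $\Pr[A>s]\le\alpha\le\Pr[A\ge s]$. Take $w_+=\mathbb I_{A>s}+q\,\mathbb I_{A=s}$, with $q\in[0,1]$ chosen so that $\mathbb Ew_+=\alpha$. Choose $t$ and $w_-$ likewise. Both inequalities become equalities. ∎

### B.2 Proof of Corollary 1

Expanding the square gives $\Phi_\kappa=\mathsf P[u^2]+\mathsf N[u^2]+2UV$. The expectation in the corollary equals
$$\mathsf P[u^2]+\mathsf N[u^2]+(a^2-2aU)+(b^2-2bV)+\big(2\gamma(U+V)-\gamma^2\big).$$
The three brackets have optimal values $-U^2$, $-V^2$ and $(U+V)^2$, which sum to $2UV$. ∎

### B.3 Proof of Lemma 1

Put $a_1=A-s$ and $a_2=B-t$. Then $G_\kappa=K(s+t,h_\kappa(a_1),h_\kappa(a_2))$, where
$$\alpha\beta K(u,p_1,p_2)=\varphi(u+p_1+p_2)-(1-\beta)\varphi(u+p_1)-(1-\alpha)\varphi(u+p_2)+(1-\alpha)(1-\beta)\varphi(u).$$
The gradient of $K$ is bounded and Lipschitz. For $p_1,p_2\ge0$, the derivatives $K_i=\partial K/\partial p_i$ are nonnegative, since $\varphi'$ is nonnegative and nondecreasing. The three arguments of $K$ are bounded and Lipschitz in $\tau$, uniformly in $\kappa$. This proves the first three bounds.

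Let $\delta=\tau'-\tau$ and $b_i=h_\kappa'(a_i(\tau'))-h_\kappa'(a_i(\tau))\in[-1,1]$. In the chain rule for $\nabla G_\kappa$, every factor other than $h_\kappa'$ is $C$-Lipschitz. Therefore
$$\Delta=\sum_{i=1}^2K_ib_i\nabla a_i+O(\|\delta\|),$$
with $K_i$ and $\nabla a_i$ evaluated at $\tau$.

We have $\langle\nabla a_i,\delta\rangle=a_i(\tau')-a_i(\tau)+O(\|\delta\|^2)$. Since $h_\kappa'$ is nondecreasing and $\kappa$-Lipschitz, $b_i(a_i(\tau')-a_i(\tau))\ge b_i^2/\kappa$. Using $0\le K_i\le C$, we get
$$\langle\Delta,\delta\rangle\ge\frac1\kappa\sum_iK_ib_i^2-C\|\delta\|^2,\qquad\|\Delta\|^2\le C\sum_iK_ib_i^2+C\|\delta\|^2.$$
These imply (2) for large $C_0$.

The right side of (2) must be nonnegative, which is weak convexity. Also $z=\|\Delta\|/\|\delta\|$ satisfies $z^2\le C_0\kappa(z+C_0)$, so $z\le2C_0\kappa$. ∎

### B.4 Proof of Theorem 2

Part (a) follows from Theorem 1 and Lemma 1.

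For part (b), let $w_+=h_\kappa'(A-s)$ and $w_-=h_\kappa'(B-t)$. These weights need not be admissible. The function $U$ is convex in $s$, with $\partial_sU=1-\mathbb Ew_+/\alpha$. This derivative is nonpositive at $s=0$ and equals $1$ at $s=2$.

**Lemma 2.** *For every $C$-Lipschitz function $g$,*
$$\mathsf Pg=\alpha^{-1}\mathbb E[w_+g(A)]+g(s)\,\partial_sU+O(1/\kappa).\tag{4}$$
*Moreover,*
$$\partial_s\Phi_\kappa=\psi'(s)\,\partial_sU+O(1/\kappa),\qquad0\le\mathbb E\varphi'(s+B)\le\psi'(s)\le C.\tag{5}$$

*Proof.* If $w_+>0$, then $|\bar A-A|\le1/\kappa$. If $w_+<1$, then $|\bar A-s|\le1/\kappa$. So $g(\bar A)=w_+g(A)+(1-w_+)g(s)+O(1/\kappa)$, which gives (4).

Next, $\partial_s\Phi_\kappa=(1-\alpha^{-1})\psi'(s)+\alpha^{-1}\mathbb E[(1-w_+)\psi'(\bar A)]$. As $\psi'$ is bounded and $C$-Lipschitz, we may replace $\psi'(\bar A)$ by $\psi'(s)$ with error $O(1/\kappa)$. Finally, $\beta\le1$ and $\bar B\ge\max\{B,t\}$ give $\psi'(s)\ge\mathbb E\varphi'(s+\bar B)\ge\mathbb E\varphi'(s+B)$. ∎

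Write $\varrho=r(\tau)+1/\kappa$.

**Step 1: Threshold derivatives.** If $0<s<2$, then $|\partial_s\Phi_\kappa|\le r$. At $s=0$, the definition of $r$ gives $\partial_s\Phi_\kappa\ge-r$, and (5) gives $\partial_s\Phi_\kappa\le C/\kappa$. At $s=2$, the same reasoning gives $-C/\kappa\le\partial_s\Phi_\kappa\le r$. In all cases, (5) and its symmetric version yield
$$|\partial_sU|\,\mathbb E\varphi'(s+B)\le C\varrho,\qquad|\partial_tV|\,\mathbb E\varphi'(A+t)\le C\varrho.\tag{6}$$

**Step 2: The model gradient.** The positive scores contribute $\alpha^{-1}\mathbb E[w_+\psi'(\bar A)\nabla A]$ to $\nabla_\theta\Phi_\kappa$. Replace $\bar A$ by $A$, and expand $\psi'(A)=\mathsf N[\varphi'(A+\cdot)]$ by (4). The contribution becomes
$$\frac{\mathbb E[w_+w_-\varphi'(A+B)\nabla A]}{\alpha\beta}+\frac{\partial_tV}\alpha\,\mathbb E[w_+\varphi'(A+t)\nabla A]+O(1/\kappa).$$
The middle term is $O(\varrho)$ by (6). Adding the contribution of the negatives gives
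$$\nabla_\theta\Phi_\kappa=\nabla L(\theta;w)+O(\varrho),$$
where the weights are held fixed when differentiating $L$.

**Step 3: Admissible weights.** Let $s^*,t^*\in[0,2]$ be zeros of $\partial_sU$ and $\partial_tV$, and let $w^*$ be the corresponding weights. These are admissible. Applying (4) twice at $(\theta,s^*,t^*)$, and then part (a), gives
$$L(\theta;w^*)=\Phi_\kappa(\theta,s^*,t^*)+O(1/\kappa)\ge\mathcal R(\theta)-C/\kappa.\tag{7}$$

The difference $w_+-w_+^*$ has constant sign, so $\mathbb E|w_+-w_+^*|=\alpha|\partial_sU|$. Also $\varphi'(A+B)\le\varphi'(s+B)+\Lambda[A-s]_+$, and $w_+=1$ when $A\ge s$. Independence and (6) therefore give
$$\mathbb E\big[|w_+-w_+^*|\varphi'(A+B)\big]\le C\varrho+\Lambda\,\mathbb E\big[(1-w_+^*)[A-s]_+\big].$$
The last expectation is at most
$$\mathbb Eh_\kappa(A-s)-\mathbb E[w_+^*(A-s)]=\alpha U(\theta,s)-\mathbb E[w_+^*A]\le\alpha\Gamma+C/\kappa,$$
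by (4) at $s^*$ with $g=\mathrm{id}$.

The negatives satisfy the same estimate. Since $|w_+w_--w_+^*w_-^*|\le|w_+-w_+^*|+|w_--w_-^*|$, Step 2 gives
$$\|\nabla L(\theta;w^*)-\nabla_\theta\Phi_\kappa\|\le C(\varrho+\Gamma).\tag{8}$$

**Step 4: Stationarity.** Let $\delta=\operatorname{prox}(\theta)-\theta$. By the definition of $r$, we have $\langle\nabla_\theta\Phi_\kappa,\delta\rangle\ge-r\|\delta\|$. Combining (1), (7) and (8),
$$\mathcal R(\theta)-\rho\|\delta\|^2\ge\mathcal R(\theta+\delta)\ge L(\theta+\delta;w^*)\ge\mathcal R(\theta)-\frac C\kappa-C(\varrho+\Gamma)\|\delta\|-\frac\rho2\|\delta\|^2.$$
Hence $\|\delta\|\le C(\varrho+\Gamma+\kappa^{-1/2})$, which proves (b). ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 3

Let $d_k=(\tau_k-\Pi_\Omega(\tau_k-\eta v_k))/\eta$ and $e_k=v_k-\nabla\Phi_\kappa(\tau_k)$. Put $X_k=\mathbb E\|d_k\|^2$, $Y_k=\mathbb E\|e_k\|^2$ and $\varsigma=\mu^2C_0^2/m$. Let $D_k$ be the mean square of $\nabla G_\kappa(\tau_{k+1})-\nabla G_\kappa(\tau_k)$ on one fresh pair. Write
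$$g_k=\nabla G_\kappa(\tau_k;\mathcal B_{k+1}),\qquad\Delta_k=\nabla G_\kappa(\tau_{k+1};\mathcal B_{k+1})-g_k.$$

**Estimation error.** With $\mathbb E_k$ denoting expectation over $\mathcal B_{k+1}$,
$$e_{k+1}=(1-\mu)e_k+(\Delta_k-\mathbb E_k\Delta_k)+\mu(g_k-\mathbb E_kg_k).$$
Thus
$$Y_{k+1}\le(1-\mu)Y_k+2D_k/m+2\varsigma.\tag{9}$$

**Step lengths.** Projection is nonexpansive, so $\|d_{k+1}\|\le\|d_k+\Delta_k+\mu(g_k-v_k)\|$. Since $\tau_{k+1}-\tau_k=-\eta d_k$, inequality (2) gives
$$2\mathbb E\langle d_k,\Delta_k\rangle\le-8D_k+X_k/(2\kappa).$$
The remaining terms satisfy
$$2\mu\,\mathbb E\langle d_k,g_k-v_k\rangle\le\mu(X_k+Y_k),\qquad\mathbb E\|\Delta_k+\mu(g_k-v_k)\|^2\le2D_k+2\mu^2Y_k+2\varsigma.$$
As $\mu\le1/(2\kappa)\le1/2$, we obtain
$$X_{k+1}\le(1+1/\kappa)X_k-2D_k+2\mu Y_k+2\varsigma.\tag{10}$$

Add (9) to $1/m$ times (10). The terms in $D_k$ cancel, leaving
$$Y_{k+1}+\frac{X_{k+1}}m\le Y_k+\frac{X_k}m-\frac\mu2Y_k+\frac\mu8X_k+4\varsigma.$$
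Sum over $k<N$ and use $Y_0+X_0/m\le2C_0^2/m$:
$$\sum Y_k\le\frac14\sum X_k+C\kappa+\frac{CN}{m^2\kappa}.\tag{11}$$

**Descent.** The projection inequality gives $\langle v_k,d_k\rangle\ge\|d_k\|^2$. Together with $2C_0\kappa$-smoothness, this gives
$$\Phi_\kappa(\tau_{k+1})\le\Phi_\kappa(\tau_k)-\tfrac\eta2\|d_k\|^2+\eta\|e_k\|^2.$$
Since $|\Phi_\kappa|\le C_0$, we get $\sum X_k\le C\kappa+2\sum Y_k$. Combining with (11),
$$\frac1N\sum(X_k+Y_k)\le C\Big(\frac\kappa N+\frac1{m^2\kappa}\Big)\le C\epsilon^2.$$
Finally, $d_k-v_k\in N_\Omega(\tau_{k+1})$, so smoothness gives $r(\tau_{k+1})\le2\|d_k\|+\|e_k\|$. The number of calls is $O(mN)$. ∎

### C.2 Proof of Theorem 4(a)

The scalar subproblems have bounded stochastic gradients. In the joint subproblem, the distance $b_j$ from the $j$-th iterate to $\tilde\tau_k$ satisfies $b_1=0$ and
$$b_{j+1}\le\Big|1-\frac4{j+1}\Big|b_j+\frac2{j+1}.$$
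By induction $b_j\le1$, so its stochastic gradients have norm at most $3C_0$.

Let $e_k$ now be the sum of the three suboptimalities in round $k$. Fact 1 gives $\mathbb Ee_k\le C\epsilon^2$. Let $\hat s_k,\hat t_k,\hat\tau_k$ be the exact minimizers. By strong convexity, each is within $C\sqrt{e_k}$ of its computed approximation. Put $z_k=\|\tau_{k+1}-\tilde\tau_k\|+\sqrt{e_k}$.

**Step 1: The correction barely increases the objective.** Let $J(s)=U(\theta_k,s)+\frac12(s-s_k)^2$. Suppose $\tilde s_k\ge s_k$; the other case is symmetric. On $[s_k,\tilde s_k]$ we have $\partial_sU\le J'$. By (5) and convexity of $J$, moving $s$ from $s_k$ to $\tilde s_k$ increases $\Phi_\kappa$ by at most
$$C\int_{s_k}^{\tilde s_k}[J']_++\frac C\kappa\le C\big(J(\tilde s_k)-\min J\big)+\frac C\kappa.$$
The same argument applies to $t$. The joint subproblem then gives
$$\Phi_\kappa(\tau_{k+1})+C_0\|\tau_{k+1}-\tilde\tau_k\|^2\le\Phi_\kappa(\tilde\tau_k)+e_k\le\Phi_\kappa(\tau_k)+C(e_k+1/\kappa).$$
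Telescoping yields $\frac1N\sum\mathbb Ez_k^2\le C\epsilon^2$. Hence
$$\frac1N\sum\mathbb Ez_k\le C\epsilon.\tag{12}$$

**Step 2: The thresholds track the quantiles.** Let
$$s^*(\theta)=\max\{s:\mathbb Eh_\kappa'(A-s)\ge\alpha\}\in[0,2],$$
which is a zero of $\partial_sU$. Changing every score by at most $u$ changes $s^*$ by at most $u$. So $s^*$ is $1$-Lipschitz.

The signs of $J'$ at $s_k$ and $s^*(\theta_k)$ show that $\hat s_k$ lies between these points and that $J'(\hat s_k)=0$. Thus $a_k=|s_k-s^*(\theta_k)|$ satisfies
$$a_{k+1}\le|\hat s_k-s^*(\theta_k)|+Cz_k=a_k-|\hat s_k-s_k|+Cz_k.$$
Sum this inequality and its analogue for $t$. With $a_0\le2$ and (12), we obtain
$$\frac1N\sum\mathbb E\big(|\hat s_k-s_k|+|\hat t_k-t_k|\big)\le C\epsilon.\tag{13}$$

**Step 3: Stationarity.** Since $\partial_sU(\theta_k,\hat s_k)=s_k-\hat s_k$, and similarly for $V$, convexity gives
$$\Gamma(\theta_k,\hat s_k,\hat t_k)\le2|\hat s_k-s_k|+2|\hat t_k-t_k|.$$
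The point $(\theta_k,\hat s_k,\hat t_k)$ is within $Cz_k$ of $\hat\tau_k$. Optimality of $\hat\tau_k$ gives $r(\hat\tau_k)\le2C_0\|\hat\tau_k-\tilde\tau_k\|\le Cz_k$.

Both $\Gamma$ and $\mathcal M$ are $C$-Lipschitz. Applying Theorem 2(b) at $\hat\tau_k$ therefore gives
$$\mathcal M(\theta_k)\le C\big(z_k+|\hat s_k-s_k|+|\hat t_k-t_k|+\epsilon\big).$$
Averaging and using (12) and (13) proves the claim. The algorithm takes $3N^2$ SGD steps. ∎

### C.3 Proof of Theorem 4(b)

Query every instance at $\theta_k$. Let $\mathcal R_k$ be the risk with all scores replaced by their linearizations at $\theta_k$. It is a maximum of convex functions, and $|\mathcal R_k-\mathcal R|\le\frac\rho2\|\cdot-\theta_k\|^2$ on $\Theta$.

Let $\theta_{k+1}$ minimize $\mathcal R_k+\frac\rho2\|\cdot-\theta_k\|^2$ over $\Theta$. With $\hat\theta=\operatorname{prox}(\theta_k)$,
$$\mathcal R(\theta_{k+1})\le\mathcal R(\hat\theta)+\rho\|\hat\theta-\theta_k\|^2\le\mathcal R(\theta_k)-\tfrac\rho2\|\hat\theta-\theta_k\|^2.$$
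The last step uses strong convexity of the proximal objective. Hence $\sum_k\mathcal M(\theta_k)^2\le C$, and a random iterate among the first $\lceil\epsilon^{-2}\rceil$ suffices. ∎

## Appendix D: Proof of the Lower Bound

We hide $T\asymp\epsilon^{-2}$ keys, each with $d\asymp\min\{n_-,T\}$ bits. A stationary point must correlate with the last key. The keys can only be learned in order, and each call reveals one bit of the current key.

### D.1 Construction

Let $\delta=C_1\epsilon$, with $C_1$ fixed in D.3. Put
$$\beta_0=\min\{\beta,1-\beta\},\qquad T=\lfloor\delta^{-2}\rfloor,\qquad d=\min\{\lfloor\beta_0n_-\rfloor,T\}.$$
On $\mathbb R^d$, use $\langle u,v\rangle_d=u^\top v/d$ and its norm $|\cdot|_d$. Parametrize the box $\Theta$ by
$$\theta=\frac\delta{\sqrt d}(y_1,\dots,y_T,z),\qquad y_i,z\in[-1,1]^d.$$
Euclidean lengths in $\theta$ are then $\delta$ times lengths in the product norm induced by $|\cdot|_d$.

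For keys $k_1,\dots,k_T\in\{\pm1\}^d$, set $\xi_i=\langle y_i,k_i\rangle_d$ and $\zeta_i=\langle z,k_i\rangle_d$. Call the keys *separated* if $\langle k_i,k_l\rangle_d\le0.4$ for all $i\ne l$. For separated keys, **at most one $\zeta_i$ exceeds $0.7$**, because
$$\zeta_i+\zeta_l\le\|k_i+k_l\|_1/d=1+\langle k_i,k_l\rangle_d\le1.4.$$

Fix a nondecreasing $C^2$ function $g$ with $g=0$ on $(-\infty,0.7]$ and $g=1$ on $[0.8,\infty)$. Let $C_g\ge1$ bound $|g'|$ and $|g''|$. Since $g\ge0$, Taylor's formula gives $(g')^2\le2C_gg$. Put $\sigma(u)=g(u-0.1)$ and $\lambda=1/(8C_g)$. With the convention $g(\xi_{T+1})=0$, define
$$o_i=1-(1-g(\zeta_i))(1-g(\xi_i))(1-g(\xi_{i+1})),$$
$$W=-\sum_{i=1}^T(1+\xi_i)o_i,\qquad Z=k_1+\sum_{i=1}^{T-1}\sigma(\xi_i)(k_{i+1}-k_i).$$

Every positive instance has score $1/2$. Each negative instance has a type, either $0$ or $(j,\pm)$ with $1\le j\le d$. Its score is $\frac12+c_1\delta^2F$, where
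$$F_0=W,\qquad F_{j,\pm}=W\pm\lambda(z_j-Z_j).$$
Each type $(j,\pm)$ occurs $\lfloor\beta_0n_-/d\rfloor$ times, and the remaining negatives have type $0$. Each sign thus has total mass $q\in[\beta_0/2,\beta_0]$.

### D.2 Regularity and the Risk

Assume the keys are separated. We have $|F|\le4T$.

The $i$-th term of $W$ is a fixed $C^2$ function of $(\xi_i,\xi_{i+1},\zeta_i)\in[-1,1]^3$. Each $y_i$ occurs in at most two terms of $W$ and one term of $Z_j$. At any point, at most one term of $W$ has a nonzero first or second derivative involving $z$. Also, $z_j$ is linear and $\sqrt d$-Lipschitz.

Hence, in the product norm, $F$ has gradient norm at most $C(\sqrt T+\sqrt d)\le C/\delta$ and Hessian norm at most $C$. In terms of $\theta$, the gradient and Hessian of each score have norm at most $Cc_1$, and the score lies within $4c_1$ of $1/2$.

Choose $c_1$ small enough that Assumption 1 holds and all scores lie in $[1/4,3/4]$. Since $\varphi'(1)=-\ell'(0)>0$, we may also require $\varphi'\in[c_0,2c_0]$ on $[1-4c_1,1+4c_1]$, where $c_0=\frac23\varphi'(1)$.

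The top $\beta$-fraction of negatives consists of the higher-scored member of each pair $(j,\pm)$, together with mass $\beta-q\le1-2q$ of type $0$. With $\nu=q/\beta\in[\beta_0/2,1]$,
$$\mathcal R=\frac\nu d\sum_{j=1}^d\varphi\Big(1+c_1\delta^2\big(W+\lambda|z_j-Z_j|\big)\Big)+(1-\nu)\,\varphi(1+c_1\delta^2W).$$
Write $E_j=|z_j-Z_j|$, and let a dot denote a one-sided directional derivative. Then
$$\frac{\dot{\mathcal R}}{c_1\delta^2}=a\dot W+\frac{\nu\lambda}d\sum_jb_j\dot E_j\qquad\text{for some }a,b_j\in[c_0,2c_0].\tag{14}$$

### D.3 Stationary Points Reveal the Last Key

**Lemma 3.** *Suppose the keys are separated and $\xi_T<0.9$. Then some feasible Euclidean unit direction has $\dot{\mathcal R}\le-c_2\delta$, where $c_2>0$ does not depend on $C_1$.*

*Proof.* Fix $\vartheta\in(0,1)$ with $8\sqrt{2C_g\vartheta}\le\beta_0\lambda/20$.

*Case 1: some $i$ has $\xi_i<0.9$ and $o_i\ge\vartheta$.* Move only $y_i$, with velocity $k_i-y_i$. Then $\dot\xi_i=1-\xi_i>0.1$. Every $o_l$ is nondecreasing in $\xi_i$, and $1+\xi_l\ge0$. Hence $\dot W\le-o_i\dot\xi_i$.

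- If $\xi_i\le0.8$, then $\dot Z=0$, so (14) is at most $-c_0\vartheta/10$.
- If $\xi_i>0.8$, then $o_i=1$ and $|\dot E_j|\le2C_g\dot\xi_i$. So (14) is at most $(-c_0+4c_0\lambda C_g)\dot\xi_i\le-c_0/20$.

*Case 2: every $i$ with $\xi_i<0.9$ has $o_i<\vartheta$.* Let $p$ be the first index with $\xi_p<0.9$. The inequality $o_i<1$ forces all its arguments $\zeta_i,\xi_i,\xi_{i+1}$ below $0.8$. By induction, $o_i<\vartheta$ and $\xi_i,\zeta_i<0.8$ for all $i\ge p$. Thus $\sigma(\xi_i)=\mathbb I_{i<p}$, and $Z=k_p$.

Move only $z$, with velocity $k_p-z$. Then $\dot E_j=-E_j$ and $\frac1d\sum_jE_j=1-\zeta_p>0.2$.

The terms of $W$ with $i<p$ do not change, because $g(\xi_i)=1$. Among $i\ge p$, at most one has $g'(\zeta_i)\ne0$. For that index, $g(\zeta_i)\le o_i<\vartheta$ and $|\dot\zeta_i|\le2$. Hence $|\dot W|\le4\sqrt{2C_g\vartheta}$, and (14) is at most
$$8c_0\sqrt{2C_g\vartheta}-c_0\beta_0\lambda/10\le-c_0\beta_0\lambda/20.$$

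In both cases the velocity is feasible and has Euclidean length at most $2\delta$. Normalizing it proves the lemma. ∎

Set $C_1=\max\{2/c_2,5/\rho\}$. Suppose $\mathcal M(\theta)\le\epsilon$, and let $\hat\theta=\operatorname{prox}(\theta)$. By optimality, every feasible unit direction at $\hat\theta$ has $\dot{\mathcal R}\ge-\epsilon>-c_2\delta$. Lemma 3 gives $\xi_T(\hat\theta)\ge0.9$. Moreover, $|\xi_T(\theta)-\xi_T(\hat\theta)|\le\epsilon/(2\rho\delta)\le0.1$. For separated keys, we conclude that
$$\mathcal M(\theta)\le\epsilon\ \Longrightarrow\ \xi_T(\theta)>0.7.\tag{15}$$

### D.4 Proof of Theorem 5

Draw all key bits independently and uniformly. By Hoeffding's inequality, the keys fail to be separated with probability at most $T^2e^{-0.08d}$.

Consider an algorithm making fewer than $T\lfloor d/2\rfloor$ calls. Condition on its random seed, and count its output as one more query. If necessary, extend its behavior arbitrarily to all answer sequences, keeping the same budget. Split the queries into consecutive blocks $p=1,\dots,T$ of length $\lfloor d/2\rfloor$. Say that a query *hits* key $i$ if $\max\{\xi_i,\zeta_i\}>0.7$.

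Run the algorithm against a *truncated oracle*. In block $p$, this oracle answers using $F$ with $g(\xi_i)$, $g(\zeta_i)$ and $\sigma(\xi_i)$ replaced by zero for all $i\ge p$. It has two properties.

1. Its answer depends only on the query, on $k_1,\dots,k_{p-1}$, and on at most one bit of $k_p$, namely bit $j$ for type $(j,\pm)$.
2. If the query hits no key $i\ge p$, its answer equals the true answer. Indeed, the deleted factors and their derivatives vanish at that query.

Fix a query in block $p$ of this run. Condition on $k_1,\dots,k_{p-1}$ and on the at most $d/2$ bits of $k_p$ requested earlier in the block. The query is then determined. All other bits of $k_p,\dots,k_T$ remain independent and uniform.

For $i\ge p$, the revealed bits contribute at most $1/2$ to each of $\xi_i$ and $\zeta_i$. By Hoeffding's inequality, each exceeds $0.7$ with probability at most $e^{-d/50}$.

Take a union bound over queries and keys. Outside an event of probability $T^2de^{-d/50}$, no query in any block $p$ hits a key $i\ge p$. By property 2 and induction, the true and truncated runs then coincide, and the output has $\xi_T\le0.7$.

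The two exceptional events have total probability at most $2T^3e^{-d/50}$. This is at most $1/2$ when $\epsilon\le c$ and $n_-\ge C\log(1/\epsilon)$. By (15), with probability at least $1/2$, the keys are separated and the output has $\mathcal M>\epsilon$.

Averaging over the keys gives one separated choice on which the algorithm fails with probability at least $1/2$. Since $T\lfloor d/2\rfloor>c\min\{n_-,\epsilon^{-2}\}\epsilon^{-2}$ for small $c$, the theorem follows. ∎
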